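\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\KK}{\mathbb K}
\newcommand{\II}{\mathbf I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\begin{document}

\title{Implicit LSU factorization of integer and polynomial matrices at the cost of one matrix product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The factorization $A=LSU$ of an $n\times n$ matrix takes $O(n^\beta)$ arithmetic operations, where $2<\beta\le3$ is an exponent of matrix multiplication. Over the integers or the polynomials, the growth of the operands adds a factor $n$ to this cost. We remove this factor for the matrix $S$ and for access to the other factors. If $A$ has rank $r\ge1$ and entries of length at most $b$, then $S$, with its whole chain of nested minors, is computed in $\Ot(n^2r^{\beta-2}b)$ operations. The triangular factors and their inverses are kept implicit. Any $n$ of their entries, or their product with a vector of entries of length $O(n(b+\log n))$, cost $\Ot(n^\beta b)$ operations. Over $\ZZ$ we count expected bit operations of a Las Vegas algorithm. Over $\KK[x]$ the algorithm is deterministic and we count operations in the field $\KK$. Conversely, matrix multiplication reduces to the computation of $S$.
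\end{abstract}

\section{Introduction}

Exact elimination over a commutative domain produces a table of minors \cite{Bar}. Malaschonok \cite{Mal} arranged this table, for a matrix of any rank, into a product $A=LSU$. The factors $L$ and $U$ are triangular, and $S$ records the positions of the pivots and a chain of nested minors. The main theorem of \cite{Mal} states that $O(n^\beta)$ arithmetic operations suffice, as for one matrix product. Over a field, the pivot positions and triangular factors can be found in $O(n^2r^{\beta-2})$ operations, where $r$ is the rank \cite{DPS}.

For integer and polynomial matrices such counts leave out the length of the operands. Entries of length $b$ give minors of length about $nb$, so fast elimination costs $\Ot(n^{\beta+1}b)$, even with modular methods. We know of no better published worst-case bound, even for the factor $S$ alone. Moreover, an algorithm that writes out $L$ cannot cost less than $n^3b$.

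Several related problems have been brought down to $\Ot(n^\beta b)$. They include the determinant \cite{St05,LNZ}, the integer rank \cite{St09}, the integer Smith form \cite{BLS}, and the row or column rank profile of a polynomial matrix \cite{LNVZ}. The matrix $S$, however, contains up to $n$ different determinants.

We show that the theorem of \cite{Mal} survives when the length of the operands is charged, provided the triangular factors are kept implicit. Over $\ZZ$ (Las Vegas) and over $\KK[x]$ (deterministically), we compute $S$ in $\Ot(n^2r^{\beta-2}b)$ operations. We multiply the other factors by a long vector, or read any $n$ of their entries, in $\Ot(n^\beta b)$ operations (Theorem~\ref{main}). In particular, all leading principal minors together cost no more than the known bound for one determinant, up to logarithmic factors. Theorem~\ref{converse} shows that $S$ is no easier than a matrix product.

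The main tool is a compressed form of a block of a Schur complement. A block of order $m$ is stored in $\Ot(mnb)$ space instead of $\Ot(m^2nb)$. The compression can be repeated at every level of a recursion without accumulating any loss.

Several ingredients come from earlier work. Halving the dimension while doubling the degree by kernel bases is the method of \cite{JV,ZLS15}, and our polynomial compression applies it directly. The integer compression uses the outer product formula of Storjohann \cite{St15}, computed as in \cite{BLS}. It splits long entries in the manner of partial linearization \cite{GSSV,BLS}, and uses a random shift analysed as in smoothed analysis \cite{SST}. Postponing elimination updates along a known list of positions goes back at least to \cite{MS}, and Gram matrices were used to certify rank in \cite{St09}.

\section{Initial statement of the problem}

Let $R$ be $\ZZ$, or $\KK[x]$ for an arbitrary field $\KK$. The \emph{size} of an element of $R$ is the bit length of its absolute value, or its degree plus one. Let $A\in R^{n\times n}$ have rank $r\ge1$ and entries of size at most $b$.

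Following \cite{Mal}, an LSU factorization is based on nested nonzero minors $d_1,\dots,d_r$ of $A$, of orders $1,\dots,r$, taken up to sign. We put $d_0=1$. The matrix $S$ has $r$ nonzero entries $(d_{k-1}d_k)^{-1}$, which lie in distinct rows and columns. Let $\bar S$ be the $0/1$ matrix that matches the zero rows of $S$ with its zero columns in increasing order, and let $\widehat S=(S+\bar S)/d_r$. One asks for $L,U,M,W\in R^{n\times n}$, with $L$ lower and $U$ upper triangular, such that
\begin{equation}\label{spec}
A=LSU,\qquad L\widehat SM=\II,\qquad W\widehat SU=\II .
\end{equation}
The columns of $L$ indexed by zero rows of $S$, and the rows of $U$ indexed by zero columns of $S$, must be those of $\II$. The matrix $P=d_r^{-2}WSM$ is the inverse of $A$, or a pseudoinverse if $r<n$.

The matrix $S$ has $\Ot(r^2b)$ bits or coefficients, but the other factors can be much larger. For $A[i,j]=a\min(i,j)$, elimination gives $L[i,k]=a^k$ for $i\ge k$, so the size of $L$ is of order $n^3$ times that of $a$. We therefore pose three tasks: to compute $S$, to multiply the other factors by a vector, and to compute prescribed entries of them.

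\section{Preliminaries}

\subsection{Cost model}

An \emph{operation} is a bit operation if $R=\ZZ$ and an operation in $\KK$ if $R=\KK[x]$. The symbol $\Ot$ hides powers of logarithms of the parameters. Multiplication, division and gcd in $R$ have softly linear cost \cite{GG}. We fix $2<\beta\le3$ such that $n\times n$ matrices over $\ZZ$, respectively $\KK$, can be multiplied by a bilinear algorithm in $O(n^\beta)$ arithmetic operations. For entries in $R$ of size $t$, a product then costs $\Ot(n^\beta t)$ operations.

Over $\ZZ$ our algorithms are Las Vegas: the output is always correct, and the bounds are on the expected cost.

\subsection{Residuals and the rank profile matrix}

If the submatrix $F[I,J]$ is nonsingular, we define the \emph{residual}
$$F/(I,J)=F-F[*,J]\,F[I,J]^{-1}F[I,*].$$
Its rows $I$ and columns $J$ are zero, and the rest is the Schur complement. We use two classical facts. First, successive eliminations give the residual with respect to the union of their rows and columns. Second, $\det F[I,J]$ times a minor of the Schur complement is, up to sign, the corresponding minor of $F$ that contains $F[I,J]$.

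The \emph{row rank profile} of a matrix is the set of rows that are not linear combinations of earlier rows. The column rank profile is defined likewise. The \emph{rank profile matrix} $E$ of $A$ is the unique $0/1$ matrix, with at most one $1$ in each row and column, whose leading blocks $E[1..i,1..j]$ have the same ranks as those of $A$ \cite{DPS}. Its nonzero rows and columns are the two rank profiles. Deleting a row or column outside a profile from $A$ deletes the same zero row or column from $E$. By (\ref{spec}), $E$ is the pattern of nonzero entries of $S$.

\begin{definition}
An ordering $(i_1,j_1),\dots,(i_r,j_r)$ of the ones of $E$ is \emph{admissible} if $i_k\le i_l$ and $j_k\le j_l$ together imply $k\le l$.
\end{definition}

The ordering by columns is admissible, and so is the recursive block ordering used in \cite{Mal}. Let $A^{(k)}$ be the residual after the first $k$ pivots, and put
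\begin{equation}\label{dk}
p_k=A^{(k-1)}[i_k,j_k],\qquad d_k=p_1\cdots p_k .
\end{equation}
Thus $d_k$ is the minor of $A$ on the rows $i_1,\dots,i_k$ and the columns $j_1,\dots,j_k$, in this order. The next statement is essentially in \cite{DPS}.

\begin{theorem}\label{adm}
For an admissible ordering, $p_k\ne0$. The matrix $A^{(k-1)}$ is zero above $(i_k,j_k)$ in its column, and to the left of it in its row. The rank profile matrix of $A^{(k)}$ is $E$ without its first $k$ ones. In particular, $A^{(r)}=0$.
\end{theorem}
{\bf Proof.}
By induction it suffices to treat $k=1$. The block $A[1..i_1,1..j_1]$ has rank one, and has rank zero after removing either its last row or its last column. So its only nonzero entry is $p_1$.

Subtracting multiples of row $i_1$ from later rows, and of column $j_1$ from later columns, turns $A$ into $A^{(1)}+p_1e_{i_1}e_{j_1}^T$. These operations preserve the ranks of all leading blocks. Row $i_1$ and column $j_1$ of $A^{(1)}$ vanish. Hence passing to $A^{(1)}$ lowers by one the ranks of exactly those leading blocks that contain $(i_1,j_1)$. $\square$

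\subsection{Two known algorithms}

\begin{theorem}[{\cite[Section 9]{BLS}}]\label{bls}
Let $\cB\in\ZZ^{N\times N}$ be nonsingular, with entries of size at most $t$. A Las Vegas algorithm finds, in $\Ot(N^\beta t)$ operations, the invariant factors $s_1\mid\dots\mid s_N$ of $\cB$ and integer vectors $u_i,v_i$ with entries in $[0,s_i)$ such that
$$\cB^{-1}\equiv\sum_{i=1}^N u_iv_i^T/s_i$$
modulo integer matrices. In particular, it finds $|\det\cB|=s_1\cdots s_N$.
\end{theorem}

In sums of column degrees, a zero column counts as $0$.

\begin{theorem}[\cite{ZLS12,LNVZ}]\label{ker}
Let a matrix over $\KK[x]$ have at most $N$ rows and columns, and let the sum of its column degrees be at most $w$, where $w\ge N$.

(a) Its row rank profile, and a basis of its right kernel whose column degrees have sum at most $w$, can be found deterministically in $\Ot(N^{\beta-1}w)$ operations.

(b) If its rank is $r\ge1$, the row rank profile can be found deterministically in $\Ot(r^{\beta-2}Nw)$ operations.
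\end{theorem}

Part (a) is the transpose of Theorems 3.3(iii) and 4.1 of \cite{LNVZ}, after padding with zero rows. Part (b) is the transpose of the main result of that paper.

\section{Statement of the problem}

\subsection{All factors as residuals of one matrix}

Fix an admissible ordering, and apply its pivots to
$$G=\begin{bmatrix}A&\II\\ \II&0\end{bmatrix}.$$
Define $\cL\in R^{2n\times r}$, $\cU\in R^{r\times2n}$ and $\cT\in R^{2n\times2n}$ by
\begin{align*}
\cL[*,k]&=d_{k-1}G^{(k-1)}[*,j_k],\\
\cU[k,*]&=d_{k-1}G^{(k-1)}[i_k,*],\qquad \cT=d_rG^{(r)}.
\end{align*}
Their nonzero entries are minors of $G$, up to sign. Let $\cL_1,\cL_2$ be the upper and lower halves of $\cL$. Let $\cU_1,\cU_2$ be the left and right halves of $\cU$, and let $\cT_{11},\cT_{12},\cT_{21},\cT_{22}$ be the blocks of $\cT$.

For $k=1,\dots,r$ put $S[i_k,j_k]=(d_{k-1}d_k)^{-1}$ and
\begin{equation}\label{fac1}
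\begin{aligned}
L[*,i_k]&=\cL_1[*,k],& W[*,i_k]&=d_r\cL_2[*,k],\\
U[j_k,*]&=\cU_1[k,*],& M[j_k,*]&=d_r\cU_2[k,*].
\end{aligned}
\end{equation}
For each pair with $\bar S[i,j]=1$ put
\begin{equation}\label{fac2}
\begin{aligned}
L[*,i]&=e_i,& W[*,i]&=\cT_{21}[*,j],\\
U[j,*]&=e_j^T,& M[j,*]&=\cT_{12}[i,*].
\end{aligned}
\end{equation}

\begin{theorem}\label{factors}
These matrices form an LSU factorization of $A$, and $P=-\cT_{22}/d_r$.
\end{theorem}
{\bf Proof.}
By Theorem~\ref{adm}, $L$ and $U$ are triangular and $\cT_{11}=0$. Let $\cD$ be the diagonal matrix with entries $(d_{k-1}d_k)^{-1}$. Summing the $r$ rank-one updates gives $G=\cL\cD\cU+\cT/d_r$.

The upper left block of this identity is $A=LSU$. The pivot rows and columns of $\cT$ vanish, so
\begin{align*}
L\widehat SM&=\cL_1\cD\cU_2+\cT_{12}/d_r=\II,\\
W\widehat SU&=\cL_2\cD\cU_1+\cT_{21}/d_r=\II .
\end{align*}
Finally, $P=\cL_2\cD\cU_2=-\cT_{22}/d_r$. $\square$

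So it is enough to find $E$ and the $d_k$, and to give access to $\cL$, $\cU$ and $\cT$.

\subsection{Models of a rational matrix}

\begin{definition}
A \emph{model} of a matrix $F$ over the quotient field of $R$ is a partitioned matrix over $R$,
$$\cR=\begin{bmatrix}B&D\\ C&Z\end{bmatrix},\qquad F=Z-CB^{-1}D,$$
whose \emph{core} $B$ is nonsingular or empty.

Over $\KK[x]$, the \emph{weight} of $\cR$ is the sum of its column degrees. Over $\ZZ$, it is $\log_2(|\det B|\,\mu(F))$, where $\mu(F)\ge1$ is the largest absolute value of a minor of $F$, the empty minor included.
\end{definition}

Over $\ZZ$ the weight is thus the logarithm of the largest absolute value of a minor of $\cR$ that contains the core.

\begin{definition}
Let $w\ge m\log_2 2m$. A model has \emph{type} $(m,w)$ if it has $O(m)$ rows and columns and weight at most $w$, and, when $R=\ZZ$, entries of size $O(w/m)$.
\end{definition}

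By Hadamard's inequality, a model with $O(m)$ rows and columns and entries of size $O(w/m)$ has weight $O(w)$. In particular, $A$ and $G$, with empty cores, are models of themselves of type $(n,O(n(b+\log n)))$.

\begin{property}\label{restr}
Let $F[I,J]$ be nonsingular or empty, and let $I'\cap I=J'\cap J=\emptyset$. Move the rows $I$ and the columns $J$ into the core of $\cR$, and delete the other rows and columns outside $I'$ and $J'$. The result is a model of $(F/(I,J))[I',J']$ whose weight is at most that of $\cR$.
\end{property}

This follows from the two classical facts on residuals. We call this operation \emph{restriction}. It needs no arithmetic, but it does not shrink the core.

\begin{property}\label{prod}
Let $F$ have a model of type $(m,w)$, and let $z$ be a vector over $R$ with entries of size $O(w)$. Then a model of $F\cdot[\,\II\ \ z\,]$ of type $(m,O(w))$ can be written down in $\Ot(mw)$ operations.
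\end{property}
{\bf Proof.}
If $(B',C',D',Z')$ is a model of $F'$, then
$$\left[\begin{array}{ccc|c}B&D&0&0\\0&-\II&C'&Z'\\0&0&B'&D'\\ \hline C&Z&0&0\end{array}\right]$$
is a model of $FF'$. Over $\KK[x]$ the weights add, and $[\,\II\ \ z\,]$ is a model of itself of weight $O(w)$.

Over $\ZZ$, choose a power of two $X=2^{O(w/m)}$ and write $z=Z_0\xi$, where $\xi=(1,X,\dots,X^{m-1})^T$ and the entries of $Z_0$ are less than $X$ in absolute value. Let $H_X$ be the bidiagonal matrix of order $m$ with $1$ on the diagonal and $-X$ below it, so that $H_X^{-1}e_1=\xi$. Then
$$\left[\begin{array}{c|cc}H_X&0&e_1\\ \hline -Z_0&\II&0\end{array}\right]$$
is a model of $[\,\II\ \ z\,]$. The model of the product has entries of size $O(w/m)$, hence weight $O(w)$. $\square$

The central problem is to shrink the core after a restriction without increasing the weight.

\section{Construction of compressed models}

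\begin{theorem}\label{compress}
Let $F$ have at most $m$ rows and columns, and let a model of $F$ of type $(m,w)$ be given. In $\Ot(m^{\beta-1}w)$ operations one can compute a model of $F$ with at most $4m$ rows and columns and weight at most $w$. Over $\ZZ$, its entries have size at most $11w/m$.
\end{theorem}

The constants hidden in the type of the input affect only the running time. They therefore do not accumulate in a recursion.

\subsection{Proof for polynomials}

By Theorem~\ref{ker}(a), compute a basis of the right kernel of
$$\begin{bmatrix}B&D&0\\ C&Z&-\II\end{bmatrix}$$
whose column degrees have sum at most $w$. Over $\KK(x)$ this kernel consists of the vectors $(-B^{-1}Dv,\,v,\,Fv)$. So the last two blocks of the basis are $V$ and $FV$, with $V$ nonsingular. Then
$$\begin{bmatrix}V&\II\\ -FV&0\end{bmatrix}$$
is the required model. $\square$

\subsection{Proof for integers}

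Pad $F$ with zeros to order $m$. This does not change the weight, and the padding is deleted at the end. Let $N=O(m)$ be the order of $\cR$.

{\bf (1) A shift with a bounded inverse.}
Choose an $m\times m$ matrix $\Gamma$ with independent uniform entries in $\{1,\dots,8m\}$, and put
$$\cB=\begin{bmatrix}B&D\\ C&Z+\Gamma\end{bmatrix}.$$
Then $\det\cB=\det B\cdot\det(F+\Gamma)$. The last determinant is a signed sum of at most $4^m$ products of a minor of $F$ and a minor of $\Gamma$. Since $w\ge m\log_22m$,
\begin{equation}\label{detb}
|\det\cB|\le2^w4^m(8m^2)^m\le2^{6w}.
\end{equation}

Fix all rows of $F+\Gamma$ except row $i$, and take a unit vector orthogonal to them. One of its coordinates, say the $j$th, has absolute value at least $m^{-1/2}$. Fix also the entries of row $i$ other than the $j$th. For at most one value of $\Gamma[i,j]$, the scalar product of row $i$ with this vector is less than $m^{-1/2}/2$ in absolute value.

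Hence, with probability at least $7/8$, every row is at distance at least $m^{-1/2}/2$ from the span of the others. The lengths of the columns of
$$T=(F+\Gamma)^{-1}$$
are the reciprocals of these distances. So in this case $T$ exists and its Frobenius norm satisfies $\|T\|_F\le2m$.

{\bf (2) Certification of the bound.}
Choose $p$ uniformly among the first $48\lceil w\rceil$ primes, and restart if $\cB$ is singular modulo $p$. By (\ref{detb}), a nonsingular $\cB$ is rejected with probability at most $1/8$.

Now $T=\Theta^T\cB^{-1}\Theta$, where $\Theta$ consists of the last $m$ columns of $\II_N$. Put $\lambda=2m$ and $\Delta=\det(\II+\lambda^{-2}T^TT)$. Block elimination and the identity $\det(\II+QQ')=\det(\II+Q'Q)$ give
$$\det\begin{bmatrix}\lambda\cB&\Theta\Theta^T\\ -\Theta\Theta^T&\lambda\cB^T\end{bmatrix}=\lambda^{2N}(\det\cB)^2\Delta>0 .$$
So two applications of Theorem~\ref{bls} give $\Delta$ exactly. We restart if $\Delta>3$. In terms of the singular values of $T$ one sees that
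$$1+\|T\|_F^2/\lambda^2\le\Delta\le\exp(\|T\|_F^2/\lambda^2).$$
Thus the test passes whenever $\|T\|_F\le2m$, and passing it proves that $\|T\|_F<3m$. The expected number of restarts is bounded by a constant.

{\bf (3) Reduction to $m$ terms.}
Take the formula of Theorem~\ref{bls} for $\cB$. With $s_0=1$, put
$$\sigma=s_{N-m},\qquad\sigma_i=s_{N-m+i}/\sigma\quad(1\le i\le m).$$
Then
\begin{equation}\label{sig}
\sigma^m\sigma_1\cdots\sigma_m\ \hbox{ divides }\ \det\cB .
\end{equation}
Multiplication by $\sigma$ makes the first $N-m$ terms of the formula integral. Hence, modulo integer matrices,
\begin{equation}\label{outer}
\sigma T\equiv\sum_{i=1}^m a_ic_i^T/\sigma_i ,
\end{equation}
where $a_i$ and $c_i$ are $\Theta^Tu_{N-m+i}$ and $\Theta^Tv_{N-m+i}$, reduced into $[0,\sigma_i)$.

{\bf (4) Splitting the long numbers.}
Put $\tau=\lceil6w/m\rceil$ and $X=2^\tau\ge64m$. Let $\ell_i=\lfloor\log_X\sigma_i\rfloor+1$ and $\nu=\sum_i\ell_i$. By (\ref{detb}) and (\ref{sig}), $\sigma\le X$ and $\nu\le2m$. Expand in base $X$:
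$$\sigma_i=\sum_{0\le l<\ell_i}\sigma_{il}X^l,\qquad a_i=\sum_{0\le l<\ell_i}a_{il}X^l .$$
Let $y_{il}\in[0,1)^m$ be the row vector of fractional parts of $X^lc_i^T/\sigma_i$. Let $Y$ be the $\nu\times m$ matrix with rows $y_{il}$, and let $C_*$ be the $m\times\nu$ matrix with columns $a_{il}$. Let $B_*$ be block diagonal, with blocks of order $\ell_i$ equal to
$$\begin{bmatrix}X&-1&&\\ &\ddots&\ddots&\\ &&X&-1\\ \sigma_{i0}&\sigma_{i1}&\cdots&\sigma_{i,\ell_i-1}\end{bmatrix}.$$
Such a block has determinant $\pm\sigma_i$. To see this, number the columns from $0$ and add $X^l$ times column $l$ to column $0$ for every $l\ge1$.

The vectors $Xy_{il}-y_{i,l+1}$ and $\sum_l\sigma_{il}y_{il}$ are integral, and $C_*Y\equiv\sigma T$ by (\ref{outer}). Therefore
$$D_*=B_*Y,\qquad Z_*=\sigma T-C_*Y$$
are integer matrices. Their entries are at most $2mX$ and $5mX$ in absolute value, respectively, and
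\begin{equation}\label{lin}
\sigma T=Z_*+C_*B_*^{-1}D_* .
\end{equation}

We compute them without forming $T$ or $Y$ exactly. The base $X$ digits of $\lfloor X^{\ell_i+1}c_i/\sigma_i\rfloor$ give all the $y_{il}$ with error at most $X^{-2}$. These divisions cost $\Ot(m\nu\tau)$ in total. Multiplying the approximation of $Y$ by $B_*$ gives an error at most $\nu/X<1/2$, so rounding yields $D_*$.

By (\ref{sig}), both $\cB$ and $B_*$ are invertible modulo $p$. Invert them modulo $p$, and lift the inverses by Newton iteration to the least power $p^e>10mX$. Then (\ref{lin}) gives $Z_*$ modulo $p^e$, and hence exactly.

{\bf (5) The new model.}
Return
$$\cR'=\left[\begin{array}{cc|c}Z_*&-C_*&\II\\ D_*&B_*&0\\ \hline -\sigma\II&0&-\Gamma\end{array}\right].$$
By (\ref{lin}), the Schur complement of $B_*$ in the core $B'$ of $\cR'$ is $\sigma T$. So $B'$ is nonsingular, and $\cR'$ is a model of $-\Gamma+\sigma(\sigma T)^{-1}=F$. By (\ref{sig}),
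\begin{align*}
|\det B'|&=\sigma_1\cdots\sigma_m\,\sigma^m\,|\det T|\\
&\le|\det\cB|\,|\det T|=|\det B| .
\end{align*}
The matrix $F$ is unchanged, so the weight has not increased.

The order of $\cR'$ is $2m+\nu\le4m$. Its entries are at most $5mX$ in absolute value, so their size is at most $\tau+\log_25m+1\le11w/m$.

Every matrix that we multiply, invert modulo $p^e$, or pass to Theorem~\ref{bls} has dimensions $O(m)$ and entries of size $O(w/m+\log w)$. The remaining scalar work, including the list of primes, costs $\Ot(mw)$. The expected cost is therefore $\Ot(m^{\beta-1}w)$. $\square$

\section{Algorithm of LSU factorization}

To \emph{compress} a model means to apply Theorem~\ref{compress}. In each recursion below, $m$ decreases while $w$ stays fixed.

\subsection{Elimination programs}

A \emph{program} for $F$ is a list of positions, given in advance and possibly with repetitions. At each position in turn, the entry of the current residual is reported. If it is nonzero, it may then be used as a pivot. This decision may depend on the reported value.

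\smallskip\noindent
{\bf RUN}$(\cR,\Lambda)$

\noindent
{\bf Input:} a program $\Lambda$ of length $m$, a power of two, and a model $\cR$ of type $(m,w)$. It models the current residual $F$ on the rows and columns that occur in $\Lambda$ and have not yet been used by pivots.

\noindent
{\bf Output:} the reported entries and the chosen pivots.

\noindent
{\bf (1)} If $m=1$, report $0$ when the row or the column has been used. Otherwise evaluate $Z-CB^{-1}D$, report it, and decide whether to pivot.

\noindent
{\bf (2)} If $m>1$, split $\Lambda$ into halves $\Lambda_1,\Lambda_2$.

(2.1) Restrict $\cR$ to the rows and columns of $\Lambda_1$, compress with parameter $m/2$, and call RUN on $\Lambda_1$. Let $I,J$ be the rows and columns of the pivots that it chooses.

(2.2) Restrict $\cR$ to a model of $F/(I,J)$ on the unused rows and columns of $\Lambda_2$, compress with parameter $m/2$, and call RUN on $\Lambda_2$.

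\smallskip
The pivots of step (2.1) lie inside $F$. So the matrix in step (2.2) is the required block of the current residual, and correctness follows by induction.

\subsection{The factor $S$}

{\bf Row rank profiles.}
Over $\KK[x]$ we use Theorem~\ref{ker}. For an integer matrix $Q$ we run, on $QQ^T$, the program $(1,1),(2,2),\dots$ that pivots at every nonzero value. The $k$th value is the squared distance from row $k$ of $Q$ to the span of the earlier rows. So the pivots form the row rank profile.

For the input matrix $A$ we apply this method in batches. If $I$ is the profile of the rows scanned so far, then $Q$ consists of the rows $I$ and the next $\max(1,|I|)$ rows.

If $F$ is given by a model $\cR$, we compute the row rank profile of $\cR$ itself. It consists of the rows of the core and the row rank profile of $F$, as block elimination shows.

\smallskip\noindent
{\bf PROFILE}$(\cR)$

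\noindent
{\bf Input:} a model of type $(m,w)$ of a nonsingular matrix $F$ of order $m$.

\noindent
{\bf Output:} the rank profile matrix $E_F$ of $F$.

\noindent
{\bf (1)} If $m=1$, return $[1]$.

\noindent
{\bf (2)} Let $J_1$ be the first $\lceil m/2\rceil$ columns, and let $I_1$ be the row rank profile of $F[*,J_1]$. Let $I_2,J_2$ be the complements of $I_1,J_1$.

\noindent
{\bf (3)} Obtain $E_F[I_1,J_1]$ by calling PROFILE on a compressed model of $F[I_1,J_1]$.

\noindent
{\bf (4)} Obtain $E_F[I_2,J_2]$ by calling PROFILE on a compressed model of $(F/(I_1,J_1))[I_2,J_2]$. All other entries of $E_F$ are zero.

\smallskip
The rank profile matrix of $F[*,J_1]$ is $E_F[*,J_1]$, and its nonzero rows are $I_1$. This justifies step (3). Step (4) follows from Theorem~\ref{adm}, applied with the ordering by columns.

To compute $S$, find the row and column rank profiles $I,J$ of $A$, and call PROFILE on $A[I,J]$. This gives $E$. Then run the ones of $E$, in the chosen admissible order, as a program for $A[I,J]$ that pivots at every step. It reports the $p_k$, and (\ref{dk}) gives the $d_k$.

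\subsection{Products with a vector}\label{sprod}

From now on the rows and columns of $G$ are permuted so that the pivots are $(1,1),\dots,(r,r)$. We take $w=\Theta(n(b+\log n))$ large enough. Let $z$ be a vector over $R$ with entries of size $O(w)$.

{\bf The products $\cU z$ and $\cT z$.}
After $k$ pivots, the last column of the residual of $G\cdot[\,\II\ \ z\,]$ is $G^{(k)}z$. Take the model of this matrix from Property~\ref{prod}. For $k=1,\dots,r$, read row $k$ of the last column and then pivot at $(k,k)$. Finally read the whole last column. After scaling by the $d_k$, this one program gives $\cU z$ and $\cT z$. With no pivots, it gives $Gz$.

{\bf The product $\cL z$.}
For $k\le r$, let $h_k$ be the vector such that
$$h_k[k]=1,\quad h_k[l]=0\ \ (l>k),\quad (Gh_k)[l]=0\ \ (l<k).$$
Then $Gh_k=G^{(k-1)}[*,k]$. By Cramer's rule, the nonzero entries of $d_{k-1}h_k$ are minors of $G$, up to sign. For an interval $J=\{a+1,\dots,a'\}\subseteq\{1,\dots,r\}$ put
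$$F_J=G^{(a)}[J,J],\qquad y_J=\sum_{k\in J}z_kd_{k-1}h_k[J].$$
The entries of $y_J$ lie in $R$ and have size $O(w)$. We have $y_{\{k\}}=z_kd_{k-1}$ and
$$\cL z=G[*,1..r]\;y_{\{1,\dots,r\}}.$$

Split $J$ into halves $J_1,J_2$, and let $F_{11},F_{12}$ be the two upper blocks of $F_J$. For $k\in J$ we have $G^{(a)}h_k=Gh_k$, because the first $a$ entries of $Gh_k$ vanish. The first $a$ columns of $G^{(a)}$ are zero, so $F_Jh_k[J]=(Gh_k)[J]$. If $k\in J_2$, this vector vanishes on $J_1$. If $k\in J_1$, then $h_k[J_2]=0$. Hence
\begin{equation}\label{back}
y_J=\begin{bmatrix}y_{J_1}\\0\end{bmatrix}+\begin{bmatrix}-F_{11}^{-1}F_{12}\,y_{J_2}\\ y_{J_2}\end{bmatrix}.
\end{equation}

The second summand is computed by a program of length $O(|J|)$. Let $y'$ be $y_{J_2}$ extended by zeros on $J_1$. Append the rows $[\,0\ \ \II\,]$ to a model of $F_J$, and use Property~\ref{prod} to obtain a model of
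$$\begin{bmatrix}F_J\\ \II\end{bmatrix}\cdot[\,\II\ \ y'\,].$$
After the diagonal pivots in $J_1$, the lower half of the last column is the second summand of (\ref{back}).

So we compute models of the $F_J$ downwards along the bisection tree, by restriction and compression, and then the vectors $y_J$ upwards. A last multiplication by $G$ gives $\cL z$.

Replacing $G$ by $G^T$ gives the products with $\cL^T$, $\cU^T$ and $\cT^T$.

\subsection{Prescribed entries}\label{sent}

Pad $G$ with zeros so that its order $N=O(n)$ is a power of two. Put
$$\kappa(i,j)=\min(i-1,\,j-1,\,r).$$
Apart from zeros in rows or columns already eliminated, every entry of $\cL$, $\cU$ or $\cT$ has the form $d_\kappa G^{(\kappa)}[i,j]$ with $\kappa=\kappa(i,j)$.

For dyadic intervals $I,J$ of the same length $m$, put
$$\kappa_0=\kappa(\min I,\min J),\qquad F_{I,J}=G^{(\kappa_0)}[I\cup J,\,I\cup J].$$
For $(i,j)\in I\times J$, the indices $\kappa_0+1,\dots,\kappa(i,j)$ lie in $I\cup J$. Indeed, suppose that this list is nonempty and, say, $\min I\le\min J$. Then $\kappa_0+1=\min I$ and $\kappa(i,j)<i$, so the list lies in $I$.

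This has two consequences. First, for halves $I'\subset I$ and $J'\subset J$, a model of $F_{I',J'}$ is a restriction of a model of $F_{I,J}$. Second, any $m$ prescribed entries in $I\times J$ are reported by one program of length $O(m)$ for $F_{I,J}$. It sorts the entries by $\kappa(i,j)$ and inserts the diagonal pivots between them.

For $q$ prescribed entries, $n\le q\le n^2$, choose a power of two $m_0\le N$ with $m_0=\Theta(n^2/q)$. By restriction and compression, compute models of type $(2m,w)$ of all $F_{I,J}$ for $m=N,N/2,\dots,m_0$. In each block of length $m_0$, process the prescribed entries in batches of at most $m_0$.

\section{Complexity}

\subsection{The upper bound}

\begin{theorem}\label{run}
Given a model of $F$ of type $(m,w)$, a program of length $O(m)$ can be executed in $\Ot(m^{\beta-1}w)$ operations.
\end{theorem}
{\bf Proof.}
Pad the program to a length that is a power of two, using steps without pivots. Enlarge $w$ by a constant factor if necessary, restrict, compress, and call RUN.

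By Property~\ref{restr} and Theorem~\ref{compress}, the weight stays at most $w$ throughout. At a leaf, the model has bounded dimensions and entries of size $O(w)$. The cost therefore satisfies
$$t(m)=2t(m/2)+\Ot(m^{\beta-1}w),\qquad t(1)=\Ot(w).$$
Since $\beta>2$, we get $t(m)=\Ot(m^{\beta-1}w)$. Over $\ZZ$ the bound for each compression holds for every valid input, so the expected costs add. $\square$

\begin{theorem}[Main theorem]\label{main}
Let $R=\ZZ$ or $R=\KK[x]$, and let $A\in R^{n\times n}$ have rank $r\ge1$ and entries of size at most $b$. The following bounds hold for the LSU factorization of Theorem~\ref{factors}, with any admissible ordering. They count expected bit operations of Las Vegas algorithms over $\ZZ$, and field operations of deterministic algorithms over $\KK[x]$.

(a) The rank, the rank profile matrix, the minors $d_1,\dots,d_r$ and the factor $S$ are computed in
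$$\Ot(n^2r^{\beta-2}b)$$
operations.

(b) The exact product of any of $L,U,M,W,P$, or of its transpose, with a vector over $R$ whose entries have size $O(n(b+\log n))$ is computed in $\Ot(n^\beta b)$ operations.

(c) For $n\le q\le n^2$, any $q$ entries of these matrices, prescribed in advance, are computed in
$$\Ot\big(n^\beta\,(q/n)^{3-\beta}\,b\big)$$
operations. In particular, any $n$ entries cost $\Ot(n^\beta b)$.
\end{theorem}
{\bf Proof.}
(a) Over $\KK[x]$, the rank profiles of $A$ are given by Theorem~\ref{ker}(b). Over $\ZZ$, consider a batch with $\rho=\max(1,|I|)\le r$. Forming $QQ^T$ costs $\Ot(n\rho^{\beta-1}b)$, and the program costs $\Ot(\rho^\beta b)$ by Theorem~\ref{run}. The values of $\rho$ have sum at most $2n$, so the total is $\Ot(n^2r^{\beta-2}b)$.

Call PROFILE with $w=\Theta(r(b+\log 2r))$. At a node of order $m$, the row rank profile costs $\Ot(m^{\beta-1}w)$. Over $\KK[x]$ this is Theorem~\ref{ker}(a). Over $\ZZ$, the Gram matrix of the model has order $O(m)$ and entries of size $O(w/m)$, and Theorem~\ref{run} applies to it. This auxiliary computation does not alter the models passed to the two recursive calls.

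The two compressions cost the same amount. The recurrence in the proof of Theorem~\ref{run} now gives $\Ot(r^{\beta-1}w)=\Ot(r^\beta b)$. The final program and the products (\ref{dk}) are within this bound.

(b) Here $w=\Theta(n(b+\log n))$. In Section~\ref{sprod}, the products $\cU z$, $\cT z$ and $Gz$ take one program of length $O(n)$ each. For $\cL z$, a node $J$ takes two compressions and one program of length $O(|J|)$, at cost $\Ot(|J|^{\beta-1}w)$. The sum over the tree is $\Ot(n^{\beta-1}w)=\Ot(n^\beta b)$.

By (\ref{fac1}), (\ref{fac2}) and Theorem~\ref{factors}, each required product reduces to at most two such products and $O(n)$ arithmetic operations on elements of size $O(w)$.

(c) In Section~\ref{sent}, the level of length $m$ costs
$$\Ot\big((N/m)^2m^{\beta-1}w\big)=\Ot(n^2m^{\beta-3}w).$$
Since $\beta\le3$, this is largest at $m=m_0$. The number of batches is at most $q/m_0+(N/m_0)^2=O(n^2/m_0^2)$, and each costs $\Ot(m_0^{\beta-1}w)$. The total is $\Ot(n^3m_0^{\beta-3}b)$. Substituting $m_0=\Theta(n^2/q)$ gives the claim. $\square$

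Part (a) also gives all leading principal minors of $A$, whether or not some of them vanish. Order the ones of $E$ by $\max(i,j)$, which is admissible. The leading principal minor of order $k$ is zero unless $E[1..k,1..k]$ contains $k$ ones. In that case it equals $d_k$ times the signs of the permutations $(i_1,\dots,i_k)$ and $(j_1,\dots,j_k)$.

\subsection{The converse reduction}

\begin{theorem}\label{converse}
The product of two matrices in $R^{n\times n}$ with entries of size at most $b$ can be computed from the factor $S$ of one matrix of order $3n$ with entries of size $O(b+\log n)$. The reduction is deterministic and takes $\Ot(n^2b)$ operations.
\end{theorem}
{\bf Proof.}
Let the two matrices be $Q_1,Q_2$. We use Kronecker substitution, with $X=2^{2b+\lceil\log_2n\rceil+1}$ over $\ZZ$ and $X=x^{2b}$ over $\KK[x]$. Define $H_X$ and $\xi$ as in Property~\ref{prod}, with $m=n$, and let $\mathbf1$ be the vector of ones. Put
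$$A=\begin{bmatrix}H_X&0&Xe_1\mathbf1^T\\ -Q_2&\II&0\\ 0&-Q_1&\II\end{bmatrix}.$$
The leading block of order $2n$ is unit lower triangular. Its Schur complement is $\II+v\mathbf1^T$, where $v=XQ_1Q_2\xi$. So the leading principal minor of order $2n+k$ is $1+v_1+\dots+v_k$. It is congruent to $1$ modulo $X$, and hence nonzero.

Thus $E=\II$, the admissible ordering is unique, and the $d_k$ are the leading principal minors. They follow from the diagonal of $S$ by $3n$ divisions. Finally, $(d_{2n+k}-d_{2n+k-1})/X$ is the $k$th entry of $Q_1Q_2\xi$. Its digits in base $X$, balanced if $R=\ZZ$, form row $k$ of $Q_1Q_2$. $\square$

So for matrices of full rank, a smaller exponent in Theorem~\ref{main}(a) would give a faster multiplication of matrices over $R$.

\section{Examples}

\subsection{Computation of $S$}

Take the matrix used in \cite{Mal},
$$A=\begin{bmatrix}0&0&3&0\\2&0&1&0\\0&0&0&0\\1&4&0&1\end{bmatrix}.$$
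Its rank profiles are $I=\{1,2,4\}$ and $J=\{1,2,3\}$. PROFILE chooses $J_1=\{1,2\}$ and finds $I_1=\{2,4\}$. The first recursive call returns the positions $(2,1)$ and $(4,2)$, and the second returns $(1,3)$.

The program on these positions reports $2,4,3$. Hence $(d_1,d_2,d_3)=(2,8,24)$ and
$$S[2,1]=\tfrac12,\qquad S[4,2]=\tfrac1{16},\qquad S[1,3]=\tfrac1{192}.$$
No entry of $L$ or $U$ off the diagonal has been formed.

\subsection{The identities of the integer compression}

Let $m=1$ and
$$\cR=\left[\begin{array}{cc|c}5&2&1\\1&6&3\\ \hline 2&1&4\end{array}\right],\qquad \det B=28,\qquad F=\tfrac72 .$$
For $\Gamma=[1]$ we get $T=2/9$, and $\cB$ has invariant factors $1,1,126$. So $\sigma=1$ and $\sigma_1=126$, and (\ref{outer}) holds with $a_1=1$ and $c_1=28$.

To display the splitting we take $X=16$, which is smaller than the value in the proof. Then $126=14+7X$ and $Y=(2/9,\,5/9)^T$. This gives $D_*=(3,7)^T$, $C_*=(1,0)$ and $Z_*=0$, so
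$$\cR'=\left[\begin{array}{ccc|c}0&-1&0&1\\3&16&-1&0\\7&14&7&0\\ \hline -1&0&0&-1\end{array}\right].$$
The new core again has determinant $28$, and the modelled value is $-1+126/28=7/2$.

\section{Conclusion}

For integer and univariate polynomial matrices, the factor $S$ has the complexity of matrix multiplication, up to logarithmic factors, even when the length of the operands is charged. The same cost covers a product of any other factor with a long vector, or any $n$ prescribed entries. For $\beta<3$ this is less than the worst-case size of the explicit triangular factors. At the other end of the range, $q=n^2$, Theorem~\ref{main}(c) writes these factors out in $\Ot(n^3b)$ operations, which matches that size.

The results have three limits. The integer algorithm is randomized, both in the shift $\Gamma$ and prime $p$ and through Theorem~\ref{bls}. We do not claim that the bound in Theorem~\ref{main}(c) is optimal for intermediate values of $q$. Finally, the compression is proved only for $\ZZ$ and $\KK[x]$, and not for other commutative domains.

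\begin{thebibliography}{99}

\bibitem{Bar} E. H. Bareiss, ``Sylvester's identity and multistep integer-preserving Gaussian elimination,'' \emph{Math. Comp.}, vol. 22, pp. 565--578, 1968.

\bibitem{Mal} G. Malaschonok, ``LSU factorization,'' in \emph{Proc. CSCI 2023}, pp. 472--478; arXiv:2503.13640.

\bibitem{DPS} J.-G. Dumas, C. Pernet, and Z. Sultan, ``Fast computation of the rank profile matrix and the generalized Bruhat decomposition,'' \emph{J. Symbolic Comput.}, vol. 83, pp. 187--210, 2017.

\bibitem{St05} A. Storjohann, ``The shifted number system for fast linear algebra on integer matrices,'' \emph{J. Complexity}, vol. 21, pp. 609--650, 2005.

\bibitem{LNZ} G. Labahn, V. Neiger, and W. Zhou, ``Fast, deterministic computation of the Hermite normal form and determinant of a polynomial matrix,'' \emph{J. Complexity}, vol. 42, pp. 44--71, 2017.

\bibitem{St09} A. Storjohann, ``Integer matrix rank certification,'' in \emph{Proc. ISSAC 2009}.

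\bibitem{BLS} S. Birmpilis, G. Labahn, and A. Storjohann, ``A fast algorithm for computing the Smith normal form with multipliers for a nonsingular integer matrix,'' \emph{J. Symbolic Comput.}, vol. 116, pp. 146--182, 2023; arXiv:2111.09949.

\bibitem{LNVZ} G. Labahn, V. Neiger, T. X. Vu, and W. Zhou, ``Rank-sensitive computation of the rank profile of a polynomial matrix,'' in \emph{Proc. ISSAC 2022}; arXiv:2202.09329.

\bibitem{JV} C.-P. Jeannerod and G. Villard, ``Essentially optimal computation of the inverse of generic polynomial matrices,'' \emph{J. Complexity}, vol. 21, pp. 72--86, 2005.

\bibitem{ZLS15} W. Zhou, G. Labahn, and A. Storjohann, ``A deterministic algorithm for inverting a polynomial matrix,'' \emph{J. Complexity}, vol. 31, pp. 162--173, 2015.

\bibitem{St15} A. Storjohann, ``On the complexity of inverting integer and polynomial matrices,'' \emph{Comput. Complexity}, vol. 24, pp. 777--821, 2015.

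\bibitem{GSSV} S. Gupta, S. Sarkar, A. Storjohann, and J. Valeriote, ``Triangular $x$-basis decompositions and derandomization of linear algebra algorithms over $K[x]$,'' \emph{J. Symbolic Comput.}, vol. 47, pp. 422--453, 2012.

\bibitem{SST} A. Sankar, D. A. Spielman, and S.-H. Teng, ``Smoothed analysis of the condition numbers and growth factors of matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 28, pp. 446--476, 2006.

\bibitem{MS} M. Mucha and P. Sankowski, ``Maximum matchings via Gaussian elimination,'' in \emph{Proc. FOCS 2004}, pp. 248--255.

\bibitem{GG} J. von zur Gathen and J. Gerhard, \emph{Modern Computer Algebra}, 3rd ed. Cambridge University Press, 2013.

\bibitem{ZLS12} W. Zhou, G. Labahn, and A. Storjohann, ``Computing minimal nullspace bases,'' in \emph{Proc. ISSAC 2012}, pp. 366--373.

\end{thebibliography}

\end{document}
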